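\documentclass[twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newcommand{\cind}{\perp\!\!\!\perp}
\newcommand{\res}{\operatorname{res}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\spn}{\operatorname{span}}

\title{Independence of Residuals in Linear Non-Gaussian Models:\\
A Short Proof by Edge Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A candidate instrumental variable can be screened by testing whether two
least-squares residuals are independent. The main theorem of Silva and
Shimizu (2015) says that, for almost all coefficients of a linear
non-Gaussian model, independence holds exactly when no active back-door
or collider path joins the candidate to the outcome. We give a short
proof. For independence, we delete edges that affect neither residual,
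and find that the graph falls apart. For dependence, we name one error
term and show that it enters both residuals, using only coefficients
equal to zero or one. The argument gives an exact criterion for every DAG
and every conditioning set. It also shows that the path condition of the
original theorem relies on the convention that latent variables have no
parents, and how to amend it when they do.
\end{abstract}

\section{CONTRIBUTION}

Let $\mathcal G$ be a finite directed acyclic graph (DAG) whose vertices
are random variables, observed or latent, obeying the structural
equations
\begin{equation}
V = \sum_{U \rightarrow V} \lambda_{VU}\, U + e_V .
\label{eq:sem}
\end{equation}
The errors $e_V$ are independent, with mean zero and finite positive
variance. When they are all non-Gaussian, the model is called a
{\it LiNGAM} \citep{shimizu:06}. Write $\res(T \mid \mathbf C)$ for the
residual of the population least-squares regression of $T$ on a set
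$\mathbf C$. Given distinct vertices $W$ and $Y$ and a set $\mathbf Z$
containing neither, put
\begin{equation}
\mathbf S \equiv \mathbf Z \cup \{W\}, \qquad
r_W \equiv \res(W \mid \mathbf Z), \qquad
r_Y \equiv \res(Y \mid \mathbf S).
\label{eq:res}
\end{equation}
These residuals are always uncorrelated. Theorem 2 of \citet{silva:15}
describes when they are independent, and underlies that paper's method for
discovering instruments.

We give a simpler proof of this theorem. Beyond linear algebra, it uses
two outside facts, both also used in the original: the Darmois--Skitovitch
theorem, and the fact that a nonzero real polynomial vanishes only on a
null set. No result on d-separation, trek separation or faithfulness is
needed.

Section \ref{sec:background} fixes terminology and reviews earlier
arguments. Section \ref{sec:theory} states a general criterion and reads
off the theorem of Silva and Shimizu. The Appendix proves the criterion in
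full.

\section{BACKGROUND}
\label{sec:background}

Paths have no repeated vertices. A vertex is an {\it ancestor} of a set if
it belongs to the set or has a directed path to one of its members. An
interior vertex of a path is a {\it collider} if both of its edges on the
path point to it. A path between $W$ and $Y$ is {\it active} if all its
colliders are ancestors of $\mathbf Z$ and none of its other vertices lies
in $\mathbf Z$. It is {\it into} an endpoint if its edge there points to
that endpoint. It is a {\it back-door path} if it has no collider and is
into both endpoints. An edge is {\it out of} a set if its tail belongs to
the set, wherever its head may be.

We keep the error distributions fixed and let the vector $\Lambda$ of edge
coefficients vary. ``Almost everywhere'' refers to Lebesgue measure on
$\Lambda$.

\subsection{Previous Work}

\citet{entner:12} use independence of residuals to test whether an
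adjusted estimate of a causal effect is consistent, given partial
knowledge of the temporal order. In the theorem of \citet{silva:15},
$\mathbf Z$ may contain descendants of $W$. Their proof determines every
error term present in a residual (their Lemma 6). It eliminates regressors
one at a time, builds a new model at each stage, and follows monomials
through these models to exclude cancellations. It then joins two active
paths at a shared error term. That work was extended in \citet{silva:17};
our numbering and comparisons refer to the 2015 text only. More recently,
\citet{schultheiss:21} gave a sufficient condition for independence of
such residuals, in terms of Markov boundaries of hidden variables.

The coefficient of an error in a residual is a rescaled partial
covariance. One could therefore replace the elimination by an appeal to
the soundness and generic completeness of d-separation in linear models
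\citep{sgs:00}. This transfers the work to those theorems, and the joining
of paths remains to be done. Section \ref{sec:example} shows that this
last step is delicate.

\subsection{Directions}

We never determine which errors make up a residual. Independence comes
from a subgraph with the same residuals in which $W$ and $Y$ are
disconnected. Dependence needs just one shared error, which can be read
off the beginning of a path. Its presence in $r_W$ and in $r_Y$ can be
checked at two different values of $\Lambda$, each chosen to make the
check easy.

The individual devices are borrowed. Our subgraph adapts the pruning test
for d-separation in \citet{darwiche:09}, additionally removing certain
edges out of $W$, as in back-door arguments \citep{pearl:09}. Rerouting a
path at a collider is the usual argument for inducing paths
\citep{verma:90}. Choosing parameters that make a covariance matrix
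tridiagonal goes back to \citet{geiger:88}, and passing from one parameter
value to almost all is standard in the study of faithfulness
\citep{sgs:00}. Our contribution is to apply these devices directly to the
pair (\ref{eq:res}).

\section{THEORY}
\label{sec:theory}

\subsection{Preliminaries}

Read each path from $W$ to $Y$, so that its {\it second vertex} is the one
next to $W$. One definition covers all the paths that matter:
\begin{center}
an {\it obstruction} is an active path from $W$ to $Y$ whose second vertex
is an ancestor of $\mathbf S$.
\end{center}

\subsection{Characterization of Independence}

Our main result holds for any DAG and any choice of $W$, $Y$ and
$\mathbf Z$ in (\ref{eq:res}).

\medskip\noindent
\textbf{Theorem 1.}
\textit{(i) If there is no obstruction, then $r_W \cind r_Y$ for every
$\Lambda$. (ii) If there is an obstruction, and the errors of the
variables in $\mathbf S$ are non-Gaussian, then $r_W$ and $r_Y$ are
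dependent almost everywhere.}
\medskip

The proof is in the Appendix.

Silva and Shimizu work with a set $\mathbf V$ of observed variables that
contains $W$ but not $Y$. They take $\mathbf Z$ to be the {\it local
Markov blanket} of $W$, which consists of those
$V \in \mathbf V \setminus \{W\}$ that are d-connected to $W$ given
$\mathbf V \setminus \{V, W\}$. We only need to know that it contains
every child of $W$ in $\mathbf V$, which holds because a single edge is
never blocked. Their appendix adopts the convention that latent variables
have no parents. A weaker condition is enough for us:
\begin{equation}
\text{no child of $W$ outside $\mathbf V$ is an ancestor of $\mathbf Z$.}
\label{eq:conv}
\end{equation}
Under their convention, the only possible children of $W$ outside
$\mathbf V$ are the treatment and the outcome. They assume that neither
precedes a member of $\mathbf V$, so (\ref{eq:conv}) holds.

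\medskip\noindent
\textbf{Theorem 2 (Silva and Shimizu).}
\textit{In a LiNGAM in which $Y$ has no children, let $\mathbf Z$ be the
local Markov blanket of $W$ in $\mathbf V$, and let (\ref{eq:conv}) hold.
Almost everywhere, $r_W \cind r_Y$ if and only if no active path between
$W$ and $Y$ is a back-door path or contains a collider.}
\medskip

\noindent\textbf{\textit{Proof of Theorem 2.}}
By Theorem 1, it suffices to show that these paths are exactly the
obstructions. Each of them either is into $W$ or starts with a directed
path from $W$ to its first collider, so each is an obstruction. Any other
obstruction has no collider, is into $Y$, and hence starts with an edge
$W \rightarrow M$. Here $M$ is an ancestor of $\mathbf S$, and so of
$\mathbf Z$ by acyclicity. By (\ref{eq:conv}), $M \in \mathbf V$. Then
$M \in \mathbf Z$ and the path is not active, a contradiction. $\Box$

\subsection{The Role of Latent Parents}
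\label{sec:example}

Any LiNGAM can be rewritten so that its latent variables have no parents
\citep{hoyer:08}. The rewriting preserves the observed distribution but
changes the paths. If the paths are read in an arbitrary DAG, Theorem 2 is
false without (\ref{eq:conv}). To see this, take
$\mathbf V = \{W, Z\}$, a latent $M$, non-Gaussian errors of unit
variance, and
\[
W = e_W, \qquad M = aW + e_M, \qquad Z = bM + e_Z, \qquad Y = cM + e_Y .
\]
The blanket is $\{Z\}$. The only path from $W$ to $Y$ is
$W \rightarrow M \rightarrow Y$, which is not a back-door path and has no
collider. However,
\[
r_W = W - \frac{ab}{a^2b^2 + b^2 + 1}\, Z, \qquad
r_Y = c\, e_M + e_Y - \frac{bc}{b^2 + 1}\,(b\, e_M + e_Z).
\]
Whenever $abc \neq 0$, both residuals contain $e_Z$, so they are dependent
by the Darmois--Skitovitch theorem. Theorem 1 gives the right answer,
since $M$ is an ancestor of $Z$ and the path is an obstruction. This is an
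instance of the familiar harm done by adjusting for a descendant of a
mediator \citep{pearl:09}.

\section{CONCLUSION}

The theorem of Silva and Shimizu follows from an edge deletion and one
normal equation. The same proof shows somewhat more. The conditioning set
is arbitrary, latent variables may have parents, and $Y$ may have
descendants. Independence has no exceptional coefficients, and dependence
requires non-Gaussian errors only for $W$ and $\mathbf Z$. We have not
revisited the choke point analysis or the algorithms that Silva and Shimizu
build on their theorem.

\section*{APPENDIX: Proof of Theorem 1}

Non-Gaussianity enters only through the following classical result
\citep{darmois:53,skitovitch:53}.

\medskip\noindent
\textbf{Theorem 3 (Darmois--Skitovitch).}
\textit{If two linear combinations of finitely many independent random
variables are independent, then every variable with a nonzero coefficient
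in both is Gaussian.}
\medskip

Each half of Theorem 1 uses one lemma. For the first, form a subgraph
$\mathcal H$ of $\mathcal G$ by deleting
\begin{itemize}
\item the vertices that are not ancestors of $\mathbf S \cup \{Y\}$;
\item the edges out of $\mathbf Z$;
\item the edges from $W$ to vertices that are not ancestors of
$\mathbf S$.
\end{itemize}
Ancestry always refers to $\mathcal G$. The model on $\mathcal H$ keeps
the same errors and the surviving coefficients.

\medskip\noindent
\textbf{Lemma 4.}
\textit{The models on $\mathcal G$ and $\mathcal H$ have the same
residuals $r_W$ and $r_Y$.}
\medskip

\noindent\textbf{\textit{Proof of Lemma 4.}}
Mark the variables of the model on $\mathcal H$ with a prime. For a vertex
$V$ of $\mathcal H$, subtracting its two structural equations gives
\[
V - V' = \sum_{U \rightarrow V \text{ kept}} \lambda_{VU}\,(U - U')
       + \sum_{U \rightarrow V \text{ deleted}} \lambda_{VU}\, U .
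\]
By induction along a causal order, $V - V'$ is a linear combination of the
tails of those deleted edges whose heads are ancestors of $V$. These tails
lie in $\mathbf S$, so $Y - Y' \in \spn \mathbf S$. When
$V \in \mathbf S$, they lie in $\mathbf Z$ and strictly precede $V$. Hence
$W - W' \in \spn \mathbf Z$, and $\mathbf Z'$ is obtained from $\mathbf Z$
by a triangular matrix with unit diagonal. It follows that
$\spn \mathbf Z' = \spn \mathbf Z$ and
$\spn \mathbf S' = \spn \mathbf S$. In each regression, the span of the
regressors is unchanged and the target changes by an element of that span.
So the residual is unchanged. $\Box$

\medskip
For the second lemma, a {\it trek} between two vertices is a pair of
directed paths leading to them from a common source. The paths may overlap
and may have no edges. For a vertex set $\mathbf C$, a
{\it $\mathbf C$-chain} from $A_0$ to $A_k$ is a sequence
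$A_0, \dots, A_k$, with $k \geq 0$, such that
$A_0, \dots, A_{k-1} \in \mathbf C$, $A_k \notin \mathbf C$, and
consecutive terms are joined by a trek with no edge out of $\mathbf C$.
Terms may repeat.

\medskip\noindent
\textbf{Lemma 5.}
\textit{If there is a $\mathbf C$-chain from $A$ to $T$, then the
coefficient of $e_A$ in $\res(T \mid \mathbf C)$ is nonzero almost
everywhere.}
\medskip

\noindent\textbf{\textit{Proof of Lemma 5.}}
By (\ref{eq:sem}), the variables are obtained from the errors by a
triangular matrix with unit diagonal and entries polynomial in $\Lambda$.
So the covariance matrix of $\mathbf C$ is always invertible, and the
coefficient in question is a rational function defined at every $\Lambda$.
It suffices to find one $\Lambda$ at which it is nonzero.

Take a shortest $\mathbf C$-chain $A = A_0, \dots, A_k = T$. Its terms are
distinct. Give coefficient $0$ to the edges out of $\mathbf C$ and to the
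edges into members of $\mathbf C$ off the chain. Give coefficient $1$ to
all other edges. A member of $\mathbf C$ off the chain now equals its own
error, which occurs in no other variable, so it drops out of the
regression:
\[
r \equiv \res(T \mid \mathbf C) = c_0 A_0 + \dots + c_k A_k,
\qquad c_k = 1 .
\]
For any vertex $U$, the coefficient of $e_U$ in $A_j$ is the number of
directed paths from $U$ to $A_j$ with no edge out of $\mathbf C$. This has
two consequences. First, the coefficient of $e_A$ in $r$ is $c_0$, since
$A \in \mathbf C$ unless $k = 0$. Second, $\cov(A_j, A_l)$ is positive if
$A_j$ and $A_l$ are joined by a trek with no edge out of $\mathbf C$, and
is zero otherwise. It is therefore positive for $|j - l| = 1$ and, as the
chain is shortest, zero for $|j - l| \geq 2$.

Let $j$ be the least index with $c_j \neq 0$. If $j > 0$, then $A_{j-1}$
is a regressor, and
\[
0 = \cov(r, A_{j-1}) = c_j \cov(A_j, A_{j-1}) \neq 0 .
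\]
Hence $j = 0$, that is, $c_0 \neq 0$. $\Box$

\medskip
\noindent\textbf{\textit{Proof of Theorem 1.}}
Point (i). Suppose that $W$ and $Y$ lie in different connected components
of $\mathcal H$. In the model on $\mathcal H$, different components are
built from disjoint sets of errors and are independent. Regressors outside
the component of the target therefore get coefficient zero. By Lemma 4,
$r_W$ and $r_Y$ are then functions of disjoint sets of errors, and
$r_W \cind r_Y$.

It remains to show that if $W$ and $Y$ are connected in $\mathcal H$,
there is an obstruction. Let $\pi$ be a path from $W$ to $Y$ in
$\mathcal H$ with as few colliders as possible. By the construction of
$\mathcal H$, its non-colliders lie outside $\mathbf Z$ and its second
vertex is an ancestor of $\mathbf S$. We must check that each collider $B$
of $\pi$ is an ancestor of $\mathbf Z$.

Take a directed path $\rho$ in $\mathcal G$ from $B$ to
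$\mathbf S \cup \{Y\}$, stopped at its first vertex in that set. It has no
edge out of $\mathbf S$, so it lies in $\mathcal H$. Suppose it ends at
$Y$, and let $U$ be its last vertex on the part of $\pi$ from $W$ to $B$.
Following $\pi$ from $W$ to $U$ and then $\rho$ from $U$ to $Y$ gives a
path in $\mathcal H$ whose colliders are those of $\pi$ strictly before
$U$. These do not include $B$, contrary to the choice of $\pi$. By the
same argument with the endpoints exchanged, $\rho$ does not end at $W$. So
it ends in $\mathbf Z$, and $\pi$ is an obstruction.

\smallskip
Point (ii). Let $\pi$ be an obstruction. Let $B_0$ be $W$ if $\pi$ is into
$W$, and the second vertex of $\pi$ otherwise. Since $\pi$ is active, its
part from $B_0$ to $Y$ has no edge out of $\mathbf S$. The colliders
$B_1, \dots, B_m$ of this part, listed in order with $m \geq 0$, cut it
into treks. Each of $B_0, \dots, B_m$ is an ancestor of $\mathbf S$.
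Follow a directed path from $B_j$ until it first meets $\mathbf S$, at a
vertex $A_j$. Extending the treks along these paths shows that
\[
A_0, \dots, A_m, Y \quad \text{is an $\mathbf S$-chain.}
\]
There is also a $\mathbf Z$-chain from $A_0$ to $W$. If $B_0 = W$, then
$A_0 = W$ and the chain has one term. Otherwise, the directed path
$W \rightarrow B_0 \rightarrow \dots \rightarrow A_0$ has no edge out of
$\mathbf Z$, and $A_0 \in \mathbf Z$ by acyclicity, so $A_0, W$ is such a
chain.

Apply Lemma 5 to both chains. Outside the union of two null sets,
$e_{A_0}$ has a nonzero coefficient in both $r_Y$ and $r_W$. It is
non-Gaussian because $A_0 \in \mathbf S$, so the residuals are dependent
by Theorem 3. $\Box$

\end{document}
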